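\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{Feedback Control of SDEs with Merely Measurable Diffusion:\\
Nonexistence of a Measurable Local Markov Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

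\begin{document}
\maketitle

\begin{abstract}
We study the closed-loop equation $\mathrm dX=\sqrt{2a(\theta(X))}\md W$ in $\R^d$, $d\ge3$, where a Borel feedback law $\theta$ switches among the three constant matrices $a(j)=I+\Lambda e_j\otimes e_j$ and $\Lambda$ is large. Strong Markov solutions exist, but there may be several. We prove that no rule selects one of them in a way that is both measurable in $\theta$ and local. Here local means that, until it leaves an open set, the selected process depends only on the restriction of $\theta$ to that set. No invariance or continuity of the rule is assumed. With two matrices, or in dimension at most two, such a rule does exist.

We also show that every measurable local approximation scheme whose subsequential limits are strong Markov solutions diverges. For one fixed smooth running cost, the approximate costs have no limit on a generic member of one fixed family of feedback laws. This covers mollification, the Euler (sample-and-hold) scheme and the nearest-neighbour Markov chain approximation. For one fixed random feedback law and every translation-invariant scheme of this kind, the sign of the approximate cost is asymptotically a fair coin, independent of the feedback law. In particular, for a measurable uniformly elliptic diffusion coefficient in dimension $d\ge3$, mollified value functions can diverge even if there is only one action.
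\end{abstract}

\noindent\textbf{Key words.} measurable diffusion, feedback control, Markov selection, mollification, Euler scheme

\noindent\textbf{AMS subject classifications.} 93E20, 60J60, 35J15, 65C30

\section{Introduction}

This paper concerns the stochastic differential equation (SDE)
\begin{subequations}
\begin{equation}\label{eq:state}
\mathrm dX_t=\sqrt{2a^\theta(X_t)}\md W_t,\qquad X_0=x\in\R^d,\qquad a^\theta(x):=a(\theta(x)),
\end{equation}
where $\theta:\R^d\to A$ is a Borel feedback law and
\begin{equation}\label{eq:actions}
A=\{1,2,3\},\qquad a(j)=I+\Lambda\,e_j\otimes e_j,\qquad \Lambda>0 .
\end{equation}
Thus the controller chooses which of three coordinates receives additional noise. The cost of a law $P$ on path space is
\begin{equation}\label{eq:cost}
J(P)=\E^P\int_0^Tf(X_t)\md t,\qquad f\in C_c^\infty(\R^d).
\end{equation}
\end{subequations}
Each action has constant coefficients, but the closed-loop matrix $a^\theta$ is only measurable. We ask whether there is any local way to say which process, and hence which cost, belongs to a given feedback law.

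Krylov \cite{Kr73} proved that an SDE with a bounded, measurable and uniformly elliptic diffusion matrix has a strong Markov family of weak solutions. The weak solution is unique if $d\le2$ \cite{Kr69,SV}. For $d\ge3$, Nadirashvili \cite{Nad} found a coefficient with two smooth approximating sequences that lead to different limits; see also Safonov \cite{Saf}. These examples leave open whether the ambiguity can be removed. One might hope that an additional local admissibility condition singles out the right solution, as the entropy condition does for scalar conservation laws. One might also hope that a fixed procedure, such as convolution of the coefficient or sampling of the feedback in time, always converges.

Our starting point is the work of Du and Wei \cite{DW} on control problems with additive noise and measurable drift. They prove that mollified value functions converge to the original value when the action set is countable. The main step is the convergence of the mollified cost of each fixed Borel feedback law. They also give an example, with uncountably many actions, in which the limit is too large. They propose measurable diffusion coefficients as a direction for further study, and name a Markov selection principle as a possible tool.

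We show that for \eqref{eq:state}, with $d\ge3$ and $\Lambda$ large, no Markov selection is both measurable and local (Theorem~\ref{thm:selection}). More quantitatively, there is a single compact family of feedback laws on which every local scheme, in the sense of Definition~\ref{def:scheme}, generically produces costs that oscillate by a fixed amount. For translation-invariant schemes the divergence also holds almost surely, and the sign of the cost has a limit law that does not depend on the scheme (Theorem~\ref{thm:schemes}). The feedback laws involved are locally constant outside a closed null set.

The second part of the paper treats concrete approximations. Mollification, the Euler scheme and the standard lattice approximation are local schemes (Proposition~\ref{prop:examples}). Consequently the convergence theorem of \cite{DW} has no counterpart for measurable diffusion coefficients in dimension $d\ge3$, even with one action (Corollary~\ref{cor:value}). Three dimensions and three matrices are both needed (Proposition~\ref{prop:two}), and a selection exists as soon as either locality or measurability is dropped (Remark~\ref{rem:drop}).

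Control problems with measurable coefficients have recently been studied by de Feo \cite{dF} and Criens \cite{Cr}. The closest result to ours is due to Criens, Park and Park \cite{CPP}. They identify the infimum over weak relaxed controls with the minimal $L^p$-viscosity solution of the HJB Dirichlet problem. They also show that this value is lower semicontinuous in the coefficients and that suitably chosen smooth approximations overestimate it. They remark that it is unclear which solution, if any, regularizations and discretizations recover. In \cite{Nad,Saf,CPP} the approximating sequence is chosen along with the coefficient. Here the procedure is arbitrary and the coefficients come from a family fixed in advance. There is no conflict with \cite{CPP}, since the process that realizes the infimum depends on the cost and need not be determined locally by the coefficient. To our knowledge, the divergence is new in the uniformly elliptic setting even for convolution and for the Euler scheme.

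For the transport equation, failure of selection by smoothing or by vanishing noise is proved in \cite{CCSp,DG,CCS,GGS}. Those results concern particular classes of regularizations of a first-order equation. The universal limit law in Theorem~\ref{thm:schemes}(ii) is akin to the spontaneous stochasticity found by Mailybaev and Raibekas \cite{MR} in a multiscale model.

The proof has three steps. We first build laminates of the three matrices that act as threshold gates on effective diffusion coefficients. We then show that every Markov solution has a nearly constant effective coefficient near most points at some scale from a prescribed finite list. Finally we stack gates at infinitely many scales. By locality, changing the gates at one level does not change the selected behaviour at finer levels, and a suitable change forces either sign of the cost. A quantity that can be steered in this way from every level cannot be a Borel function. Homogenization at infinitely many scales goes back to \cite{Nad,Saf}. The last step adapts the classical argument that an infinite parity function is not measurable, which is also related to Tsirelson's example \cite{Ts}.

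\section*{Preliminaries}

Let $X$ be the coordinate process on $C([0,\infty);\R^d)$, let $(\mathcal F_t)$ be its filtration, and let $\tau_U$ be its exit time from an open set $U$. Laws on path space carry the weak topology. Denote by $\cM_x$ the set of laws under which $X$ is a martingale with $X_0=x$ and $\langle X\rangle_t=2\int_0^t a_s\md s$, where $a_s$ lies in the convex hull of the matrices $a(j)$. This set is compact. The positive constants $C,c,\alpha$ depend only on $d$ and these matrices.

We use the following known estimates.

\begin{lemma}[Krylov estimates]\label{lem:krylov}
Let $P\in\cM_x$, $R,\lambda,t>0$ and $\tau=\tau_{B_R(x)}$.
\begin{enumerate}
\item[\rm(i)] For Borel $v\ge0$,
\[
\E\int_0^\tau v(X_s)\md s\le CR\|v\|_{L^d(B_R(x))},\qquad
\E\int_0^\infty e^{-s}v(X_s)\md s\le C\|e^{-c|\cdot-x|}v\|_{L^d(\R^d)} .
\]
\item[\rm(ii)] $\E e^{-\lambda\tau}\le Ce^{-cR\sqrt\lambda}$ and $P(\tau>t)\le Ce^{-ct/R^2}$.
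\item[\rm(iii)] For each $\delta>0$ there is $c_\delta>0$, depending only on $\delta$, $d$ and the matrices, such that if $x\in B_R(z)$ and $\Gamma\subset B_R(z)$ is Borel with $|\Gamma|\ge\delta|B_R|$, then
\[
\E\int_0^{\tau_{B_{2R}(z)}}\one_\Gamma(X_s)\md s\ge c_\delta R^2 .
\]
\end{enumerate}
\end{lemma}

For (i) and (ii), see \cite[Theorems 1.1, 2.10, 2.17 and Corollary 2.7]{KrIto}. Part (iii) is the occupation-time form of the Krylov--Safonov estimate \cite{KS}; see \cite{KrEq}. By (ii) and the Cauchy--Schwarz inequality, it implies that a closed set $\Gamma$ as in (iii) is hit before $\tau_{B_{2R}(z)}$ with probability bounded below in terms of $\delta$.

A \emph{Markov family} is a time-homogeneous strong Markov family $P=(P_x)_{x\in\R^d}$, Borel in $x$, with $P_x\in\cM_x$. Its averaging operator at scale $2^{-n}$ is
\[
G_nv(x)=4^n\,\E_x\int_0^\infty e^{-4^nt}v(X_t)\md t .
\]
A \emph{cube of order} $r\ge0$ is a set $2^{-r}(z+[0,1)^d)$ with $z\in\Z^d$. A function is \emph{of order $r$} if it is constant on each such cube, and a set is of order $r$ if its indicator is. Put $Q=[-1,1)^d$ and $\|\cdot\|_U=\|\cdot\|_{L^d(U)}$. If $Z$ is the cube of order $r$ containing $x$, put $\beta_{r,n}(x)=\exp(-c2^n\dist(x,\partial Z))$. Lemma~\ref{lem:krylov}(ii) and a direct integration give
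\begin{equation}\label{eq:tail}
G_n\one_{Z^c}(x)\le\E_x\exp(-4^n\tau_{Z^\circ})\le C\beta_{r,n}(x),\qquad
\|\beta_{r,n}\|_Q\le C2^{(r-n)/d}.
\end{equation}

\begin{lemma}\label{lem:resolvent}
For every Markov family, bounded Borel $v$, $n'\ge n$, and stopping time $\tau$ with $\E_x\tau<\infty$,
\begin{gather}
\|G_nv\|_{\R^d}\le C\|v\|_{\R^d},\qquad
\|G_nG_{n'}v-G_nv\|_\infty\le2\cdot4^{n-n'}\|v\|_\infty,\label{eq:res}\\
\E_x\int_0^\tau(v-G_nv)(X_t)\md t=4^{-n}\big(G_nv(x)-\E_xG_nv(X_\tau)\big),\label{eq:dynkin}\\
|G_nv(x)-G_nv(y)|\le C(2^n|x-y|)^\alpha\|v\|_\infty.\label{eq:holder}
\end{gather}
\end{lemma}

These facts are standard. A proof is included in Appendix~\ref{app}.

\subsection*{Problem Formulation}

Let $\Theta$ be the set of Borel feedback laws that are locally constant on an open set of full measure. Working with this small class only strengthens the negative results. A \emph{Markov solution} for $\theta$ is a Markov family in which each $P_x$ is the law of a weak solution of \eqref{eq:state}. Two families of laws $P,P'$ \emph{agree in} an open set $U$ if
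\[
P_x(E\cap\{t<\tau_U\})=P'_x(E\cap\{t<\tau_U\}),\qquad x\in U,\ t>0,\ E\in\mathcal F_t .
\]
A \emph{rule} $S$ assigns to each $\theta\in\Theta$ a family $S^\theta=(S^\theta_x)_{x\in\R^d}$ of laws on path space. It is \emph{measurable} if $\omega\mapsto S_0^{\theta_\omega}$ is Borel whenever $(\theta_\omega)\subset\Theta$ is indexed by a compact metric space and $(\omega,x)\mapsto\theta_\omega(x)$ is Borel. For example, a rule that is Borel for the $L^1_{\rm loc}$ topology is measurable.

\begin{definition}[Local selection]\label{def:selection}
A rule $S$ is a \emph{selection} if $S^\theta$ is a Markov solution for $\theta$, for every $\theta\in\Theta$. It is \emph{local} if $S^\theta$ and $S^{\theta'}$ agree in every open set on which $\theta=\theta'$.
\end{definition}

\begin{definition}[Local scheme]\label{def:scheme}
A \emph{local scheme} is a sequence $(S^\nu)_{\nu\ge1}$ of measurable rules with the following two properties.
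\begin{enumerate}
\item[(S1)] For each $\theta\in\Theta$, every subsequence has a further subsequence along which $S_x^{\nu,\theta}\to P_x$ for all $x$, where $P$ is some Markov solution for $\theta$.
\item[(S2)] If $\theta=\theta'$ on an open set $U$ and $U'\Subset U$ is open, then $S^{\nu,\theta}$ and $S^{\nu,\theta'}$ agree in $U'$ for all large $\nu$.
\end{enumerate}
It is \emph{homogeneous} if it also has the following weak form of translation invariance.
\begin{enumerate}
\item[(S3)] If $z$ has dyadic rational coordinates and $\theta(\cdot+z)=\theta$, then for all large $\nu$ and all $x$, the law $S^{\nu,\theta}_{x+z}$ is the translate of $S_x^{\nu,\theta}$ by $z$.
\end{enumerate}
\end{definition}

Section~\ref{sec:selection} states and proves the two main theorems. Section~\ref{sec:moll} applies them to concrete schemes and shows that their hypotheses are needed.

\section{Markov Selections and Local Schemes}\label{sec:selection}

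\subsection{Main Results}

In both theorems, $\Lambda_0$ is the absolute constant of Lemma~\ref{lem:gates}.

\begin{theorem}[No measurable local selection]\label{thm:selection}
Let $d\ge3$ and $\Lambda\ge\Lambda_0$. Then \eqref{eq:state}--\eqref{eq:actions} admits no selection that is both measurable and local.
\end{theorem}

\begin{theorem}[Divergence of all local schemes]\label{thm:schemes}
Let $d\ge3$, $\Lambda\ge\Lambda_0$ and $T>0$. There are $f\in C_c^\infty(\R^d)$, a countable product $\Omega$ of finite sets, a product probability measure $\mu$ on $\Omega$, and a jointly Borel family $(\theta_\omega)_{\omega\in\Omega}\subset\Theta$ with the following properties. Let $(S^\nu)$ be any local scheme, and put $J_\nu(\omega)=J(S_0^{\nu,\theta_\omega})$.
\begin{enumerate}
\item[\rm(i)] For all $\omega$ in a comeager subset of $\Omega$, which depends on the scheme,
\begin{equation}\label{eq:oscillate}
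\liminf_{\nu\to\infty}J_\nu(\omega)\le-1,\qquad\limsup_{\nu\to\infty}J_\nu(\omega)\ge1 .
\end{equation}
\item[\rm(ii)] If the scheme is homogeneous, then for every Borel $E\subset\Omega$,
\begin{equation}\label{eq:coin}
\lim_{\nu\to\infty}\mu(E\cap\{J_\nu\ge1\})=\lim_{\nu\to\infty}\mu(E\cap\{J_\nu\le-1\})=\tfrac12\mu(E).
\end{equation}
In particular, \eqref{eq:oscillate} holds for $\mu$-almost every $\omega$.
\end{enumerate}
\end{theorem}

A subsequence of a local scheme is again a local scheme. Hence no choice of regularization parameters made independently of $\theta$ restores convergence.

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
If $S$ were a measurable local selection, the constant sequence $S^\nu=S$ would be a local scheme. For this scheme \eqref{eq:oscillate} holds for no $\omega$. This contradicts Theorem~\ref{thm:schemes}(i) and Baire's theorem.
\end{proof}

The rest of this section proves Theorem~\ref{thm:schemes}. Parabolic scaling by a power of $2$ preserves all the definitions, so we may assume that $T$ is small in terms of $d$ and $\Lambda$.

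\subsection{Laminates as Threshold Gates}

Only the first three diagonal entries will matter. Put $\ba(j)=(1,1,1)+\Lambda e_j\in\R^3$, and let $K_\Lambda$ be the convex cone spanned by these three vectors. For a sign $s=\pm1$, define the closed convex cones
\[
H^s=\{u\in K_\Lambda:s(u_1-u_2)\ge0\},\qquad
D^s=\{u\in K_\Lambda:5s(u_1-u_2)\ge4u_1+3u_2+u_3\}.
\]
Clearly $D^s\subset H^s$. For closed convex cones $K^0,K^1\subset[0,\infty)^3$ and $i\in\{1,2,3\}$, set
\[
K^0\oplus_iK^1=\{u+v:u\in K^0,\ v\in K^1,\ u_i=v_i\}.
\]
This is again a closed convex cone. Let $\Delta$ be the compact space of rays in $[0,\infty)^3$, and let $\Delta^\circ$ be the set of rays with positive coordinates. In this subsection we identify a nonzero vector with its ray. If $u_i,v_i>0$, then
\begin{equation}\label{eq:rays}
u\oplus_iv=u+\frac{u_i}{v_i}\,v .
\end{equation}
Up to a scalar factor, this is the classical homogenized coefficient of equally thick layers of $u$ and $v$ orthogonal to $e_i$.

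A \emph{circuit} is a finite binary tree in which each inner node carries a direction $i\in\{1,2,3\}$ and each leaf is either an \emph{input} or a \emph{constant} in $\Delta^\circ$. It is evaluated by placing cones at the inputs and applying the operations $\oplus_i$ from the leaves to the root. A circuit $F$ with $m$ inputs defines a continuous map $(\Delta^\circ)^m\to\Delta^\circ$. We write $F(K)$ for the value when the same cone $K\subset K_\Lambda$ is placed at all inputs. Its rays are the values $F(u^1,\dots,u^m)$ with $u^1,\dots,u^m$ rays of $K$.

\begin{lemma}[Gates]\label{lem:gates}
There is an absolute constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, there are four circuits $F_{s,\pi}$, $s,\pi\in\{\pm1\}$, with all constants among $\ba(1),\ba(2),\ba(3)$, satisfying
\begin{equation}\label{eq:gates}
F_{s,\pi}(H^s)\subset D^{\pi s},\qquad F_{s,\pi}(D^\sigma)\subset D^{\pi\sigma}\quad\text{for }\sigma=\pm1 .
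\end{equation}
They can be taken to be complete binary trees of a common depth $N$, each with at least one constant leaf.
\end{lemma}

\begin{proof}
Call a map $\Phi:(\Delta^\circ)^m\to\Delta$ \emph{attainable} if it is a locally uniform limit of circuits. The identity and all constants in $\Delta$ are attainable, and so are locally uniform limits of attainable maps. If $\Phi$ and $\Psi$ are attainable, depend on separate variables and have everywhere positive $i$th coordinates, then $\Phi\oplus_i\Psi$ is attainable.

\emph{Step 1: erasing and moving a coordinate.}
By \eqref{eq:rays}, the operation $\Phi\mapsto\Phi\oplus_ie_i$ doubles the $i$th coordinate. If all coordinates of $\Phi$ are positive, we can double two of them repeatedly and pass to the limit. Thus we can replace any one coordinate by $0$.

Suppose that $pe_i+qe_j$ is attainable, where $p,q$ are positive functions and $\{i,j,l\}=\{1,2,3\}$. For a constant $b>0$,
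\[
(pe_i+qe_j)\oplus_i(e_i+be_l)=2pe_i+qe_j+bpe_l .
\]
Erasing the $i$th coordinate gives $bpe_l+qe_j$. So either entry can be moved to the empty position and multiplied by a constant. Repeated moves place the two entries in any two distinct positions.

\emph{Step 2: multiplication.}
Let $\mathcal A$ be the class of positive functions $\phi$ for which $(\phi,1,0)$ is attainable. By Step 1, $\mathcal A$ contains $u_1/u_2$ and is closed under reciprocals and positive constant multiples. If $\phi,\phi'\in\mathcal A$ depend on separate variables, then
\[
(\phi,0,1)\oplus_3(0,1/\phi',1)=(\phi,1/\phi',2).
\]
Erasing the third coordinate shows that $\phi\phi'\in\mathcal A$.

\emph{Step 3: a threshold on all of $\Delta$.}
With $\mathbf e=(1,1,1)$, consider the circuit
\[
Lu=((u\oplus_1\mathbf e)\oplus_2\mathbf e)\oplus_3\mathbf e=u+(4u_1+2u_2+u_3)\mathbf e .
\]
The last formula maps all of $\Delta$ into a compact subset of $\Delta^\circ$. Put
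\[
\rho(u)=\frac{(Lu)_1}{(Lu)_2}=1+\frac{u_1-u_2}{4u_1+3u_2+u_3},\qquad u\in\Delta .
\]
The inequalities defining $H^s$ and $D^s$ are $s(\rho-1)\ge0$ and $s(\rho-1)\ge1/5$. Also $\rho(e_1)-1=1/4$ and $\rho(e_2)-1=-1/3$. Let $b_s=1-s/10$. By Step 2, the map
\[
(u^1,\dots,u^m)\longmapsto\Big(\prod_{l=1}^m\big(\rho(u^l)/b_s\big)^\pi,\ 1,\ 0\Big)
\]
is a uniform limit on $\Delta^m$ of circuits in which every input first passes through $L$.

The quantity $(\rho/b_s)^s$ is at least $11/10$ where $s(\rho-1)\ge0$. It is at most $11/12$ where $-s(\rho-1)\ge1/5$. If all inputs lie in one of these two sets, the displayed map therefore tends uniformly to $e_1$ or $e_2$ as $m\to\infty$. Taking $m$ large, we obtain a circuit $F$ such that
\begin{equation}\label{eq:strict}
\begin{aligned}
\pi s\,(\rho(F)-1)&>1/5&&\text{if }s(\rho(u^l)-1)\ge0\text{ for all }l,\\
-\pi s\,(\rho(F)-1)&>1/5&&\text{if }-s(\rho(u^l)-1)\ge1/5\text{ for all }l .
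\end{aligned}
\end{equation}
The inputs here range over closed subsets of $\Delta$, and nothing so far depends on $\Lambda$.

\emph{Step 4: three constants suffice.}
By \eqref{eq:rays}, the value of $F$ is jointly continuous in the inputs in $\Delta$ and in all its constants in $\Delta^\circ$, including those of $L$. By compactness, \eqref{eq:strict} survives small changes of the constants. Choose $\Lambda_0$ so that the finitely many constants of the four circuits belong to $K_\Lambda$ for all $\Lambda\ge\Lambda_0$. Repeated use of $\oplus_1$ produces all dyadic convex combinations of the vectors $\ba(j)/\ba(j)_1$. Their rays are dense among the rays of $K_\Lambda$. We may thus replace each constant by a circuit built from $\ba(1),\ba(2),\ba(3)$.

The resulting circuits preserve $K_\Lambda$. Hence \eqref{eq:strict} and $D^s\subset H^s$ give \eqref{eq:gates}. Finally, $K\oplus_iK=K$ for a convex cone $K$, so the depths can be equalized by replacing a leaf with two copies of itself.
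\end{proof}

We call these four circuits \emph{gates}. From now on they are fixed, and constants may depend on $N$.

\subsection{Effective Coefficients}

Let $P$ be a Markov solution for $\theta$, and write $\ba^\theta(x)=\ba(\theta(x))$. The \emph{effective coefficient} of $P$ at scale $2^{-n}$ is
\[
m_n=G_n\ba^\theta .
\]
It takes values in the convex hull of the $\ba(j)$. A \emph{cone field} assigns to each point a closed convex subcone of $K_\Lambda$. The $n$th \emph{digit} of $y\in\R$ is $\lfloor2^ny\rfloor\bmod2$.

The first lemma justifies the operation $\oplus_i$ for an arbitrary Markov solution. It requires neither uniqueness nor periodicity inside the layers.

\begin{lemma}[Lamination]\label{lem:laminate}
Let $r\ge0$ and $g\ge1$ be integers. Let the set $U\subset Q$, the direction field $i(\cdot)\in\{1,2,3\}$ and the cone fields $K^0,K^1$ be of order $r$. Put $K(x)=K^b(x)$, where $b$ is the $(r+2g)$th digit of $x_{i(x)}$. Then, for every $n'\ge r+3g$,
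\[
\|\dist(m_{r+g},K^0\oplus_iK^1)\|_U\le C\|\dist(m_{n'},K)\|_U+C2^{-g/d}.
\]
\end{lemma}

\begin{proof}
Put $n=r+g$. Let $\bar m(y)$ be the point of $K(y)$ nearest to $m_{n'}(y)$, so that $|\bar m|\le C$. Set
\[
\mathcal R=G_n\big(\one_U|m_{n'}-\bar m|+\one_Q\beta_{r+2g,n'}\big)+\beta_{r,n}+4^{-g}.
\]
By \eqref{eq:tail} and \eqref{eq:res}, $\|\mathcal R\|_U$ is bounded by the right-hand side of the claim. It suffices to bound the distance on the left by $C\mathcal R$ pointwise.

Fix a cube $Z\subset U$ of order $r$ and a point $x\in Z$. Let $i,K^0,K^1$ denote the values on $Z$. For all $y\in\R^d$, let $\chi(y)=(-1)^b$, where $b$ is the $(r+2g)$th digit of $y_i$. By convexity,
\[
u^b:=G_n\big(\one_{Z\cap\{\chi=(-1)^b\}}\,\bar m\big)(x)\in K^b,\qquad b=0,1 .
\]
From \eqref{eq:res} and \eqref{eq:tail},
\begin{equation}\label{eq:sum}
m_n(x)=G_nm_{n'}(x)+O(\mathcal R(x))=u^0+u^1+O(\mathcal R(x)).
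\end{equation}
Since $\chi$ is of order $r+2g$, \eqref{eq:tail} gives $|\chi G_{n'}\ba_i^\theta-G_{n'}(\chi\ba_i^\theta)|\le C\beta_{r+2g,n'}$. Therefore
\begin{align*}
u_i^0-u_i^1&=G_n(\chi G_{n'}\ba_i^\theta)(x)+O(\mathcal R(x))\\
&=G_nG_{n'}(\chi\ba_i^\theta)(x)+O(\mathcal R(x))
=G_n(\chi\ba_i^\theta)(x)+O(\mathcal R(x)).
\end{align*}
There is a periodic $C^{1,1}$ function $\varphi$ of $y_i$ with $\varphi''=\chi$ and $|\varphi|\le C4^{-r-2g}$. It\^o's formula yields
\[
G_n(\chi\ba_i^\theta)=4^n(G_n\varphi-\varphi)=O(4^{-g}).
\]
Thus $|u_i^0-u_i^1|\le C\mathcal R(x)$. Scale down the vector with the larger $i$th coordinate until the two $i$th coordinates are equal. Since $|u|\le Cu_i$ on $K_\Lambda$, this moves $u^0+u^1$ by $O(\mathcal R(x))$ to a point of $K^0\oplus_iK^1$. Now use \eqref{eq:sum}.
\end{proof}

The next lemma finds a long range of scales across which the effective coefficient hardly changes. It replaces translation invariance in Theorem~\ref{thm:schemes}(i). Its proof uses a square function bound of the type found in \cite{JOR}.

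\begin{lemma}[A good scale]\label{lem:scale}
For each $\eta>0$ there is $M=M(\eta,d,\Lambda)\ge2$ with the following property. For every Markov solution and all integers $1\le n_0<\dots<n_M$, there is $j<M$ with $\|m_{n_j}-m_{n_{j+1}}\|_Q\le\eta$.
\end{lemma}

\begin{proof}
Work under $P_0$. For $t\in\R$ and $\lambda\ge4$, put
\[
y(t)=e^{-t}\ba^\theta(X_t)\one_{\{t\ge0\}},\qquad
y_\lambda(t)=\lambda\int_0^\infty e^{-(\lambda-1)s}y(t+s)\md s .
\]
The Markov property gives $\E_0[y_{4^n}(t)\mid\mathcal F_t]=e^{-t}m_n(X_t)$ for $t\ge0$. The map $y\mapsto y_\lambda$ has Fourier multiplier $\lambda/(\lambda-1-\mathrm i\xi)$. The total variation of this multiplier in $\lambda\in[4,\infty)$ is
\[
\int_4^\infty\frac{\sqrt{1+\xi^2}}{(\lambda-1)^2+\xi^2}\md\lambda\le2 .
\]
Write $v_j=m_{n_j}-m_{n_{j+1}}$. Plancherel's theorem on each path and Jensen's inequality give
\[
\sum_{j<M}\E_0\int_0^\infty e^{-2t}|v_j(X_t)|^2\md t\le4\,\E_0\|y\|^2_{L^2(\R)}\le C .
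\]
Choose $j$ whose summand is at most $C/M$, and let $\delta>0$. Suppose that $\Gamma=\{x\in Q:|v_j(x)|>\delta\}$ has measure greater than $\delta$. By Lemma~\ref{lem:krylov}(iii), together with the tail bound in (ii), the summand is then at least a positive constant depending only on $\delta,d,\Lambda$. For large $M$ this is impossible. Hence $|\Gamma|\le\delta$ and $\|v_j\|_Q\le C(\delta+\delta^{1/d})$. Take $\delta$ small.
\end{proof}

We now fix the running cost.

\begin{lemma}[Reading the sign]\label{lem:cost}
For sufficiently small $T$ there are $f\in C_c^\infty(\R^d)$ and $\eta_*>0$ such that, for every Markov solution, every $n$ and $\sigma=\pm1$,
\[
\|\dist(m_n,D^\sigma)\|_Q+4^{-n}\le\eta_*\quad\Longrightarrow\quad\sigma J(P_0)\ge2 .
\]
\end{lemma}

\begin{proof}
All coordinates of $m_n$ are at least $1$. By the definition of $D^\sigma$,
\[
\sigma\big((m_n)_1-(m_n)_2\big)\ge1-C\dist(m_n,D^\sigma).
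\]
Let $\psi(x)=x_1^2-x_2^2$, and let $\tau\le\tau_{B_1}$ be a stopping time. It\^o's formula, \eqref{eq:dynkin} and Lemma~\ref{lem:krylov}(i) give
\begin{equation}\label{eq:psi}
\sigma\E_0\psi(X_\tau)=2\sigma\,\E_0\int_0^\tau(\ba_1^\theta-\ba_2^\theta)(X_t)\md t\ge2\E_0\tau-C\eta_* .
\end{equation}
Fix $f_0\in C_c^\infty(\R^d)$ equal to $\psi$ on $\overline{B_1}$, and take $\tau=t\wedge\tau_{B_1}$. Since $P_0(\tau_{B_1}\le t)\le Ct^2$, for small $T$ and $t\le T$ we get
\[
\sigma\E_0f_0(X_t)\ge2t-Ct^2-C\eta_*\ge t-C\eta_* .
\]
Choose $\eta_*$ with $C\eta_*\le T/4$, put $f=8T^{-2}f_0$, and integrate over $[0,T]$.
\end{proof}

\subsection{Construction of the Feedback Laws}

Let $g_*$ be a large integer, to be fixed below. For $k\ge0$ put $g_k=(k+1)g_*$, and let $M_k=M(2^{-g_k},d,\Lambda)$ be given by Lemma~\ref{lem:scale}. Define
\[
p_0=1,\qquad n_{k,j}=p_k+(2N+2)g_kj\quad(0\le j\le M_k),\qquad p_{k+1}=n_{k,M_k}.
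\]
A \emph{symbol of level $k$} is a pair $\omega_k=(j_k,\gamma_k)$. Here $0\le j_k<M_k$, and
\[
\gamma_k(x)=F_{s_k(x),\pi_k(x)}
\]
is a $2\Z^d$-periodic field of gates of order $q_k:=n_{k,j_k}+g_k$. There are finitely many symbols at each level. Let $\Omega$ be the product of these finite sets.

Level $k$ acts on a point $x$ as follows. Start at the root of the gate $\gamma_k(x)$. At step $l=1,\dots,N$, read the $(q_k+2lg_k)$th digit of $x_i$, where $i$ is the direction of the current node, and move to the corresponding child. If the leaf reached is the constant $\ba(j)$, the level \emph{returns} the action $j$. If it is an input, the level returns nothing. Note that
\begin{equation}\label{eq:positions}
q_k+(2N+1)g_k=n_{k,j_k+1}\le p_{k+1}.
\end{equation}

Let $\theta_{\omega,k}(x)$ be the first action returned by the levels $k,k+1,\dots$, and let it be $1$ if none is returned. Put
\[
\theta_\omega=\theta_{\omega,0}.
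\]
These maps are jointly Borel, and $\theta_{\omega,k}$ depends only on $(\omega_l)_{l\ge k}$. The outcome of level $l$ is a function of order $p_{l+1}$. In each cube of order $p_l$, that level returns an action on a fraction at least $2^{-N}$ of the volume. It follows that $\theta_{\omega,k}\in\Theta$.

Let $U_k\subset Q$ be the set on which no level below $k$ returns an action. Then $U_0=Q$, the set $U_{k+1}$ is of order $q_k+2Ng_k$, and $\theta_\omega=\theta_{\omega,k+1}$ on $U_{k+1}$.

Let $\Omega_0\subset\Omega$ consist of the sequences for which every $j_k$ is $0$ and every $\gamma_k$ is constant. Let $\mu$ be the measure on $\Omega_0$ under which all the signs $s_k,\pi_k$ are independent and uniform. For $\omega\in\Omega_0$, the law $\theta_{\omega,k+1}$ reads only digits beyond position $p_{k+1}$, so it is $2^{-p_{k+1}}\Z^d$-periodic.

\begin{lemma}[One level]\label{lem:level}
There is $C_1\ge1$ with the following property. If $P$ is a Markov solution for $\theta_\omega$, $K$ is a cone field of order $q_k$, and $n'\ge q_k+(2N+1)g_k$, then
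\[
\|\dist(m_{q_k+g_k},\gamma_k(K))\|_{U_k}\le C_1\|\dist(m_{n'},K)\|_{U_{k+1}}+C_12^{-g_k/d}.
\]
\end{lemma}

\begin{proof}
Write $q=q_k$ and $g=g_k$. Place $K(x)$ at the inputs of $\gamma_k(x)$, and let $K_l(x)$ be the value at the node reached by $x$ after $l$ steps. Then $K_0=\gamma_k(K)$. The direction at the node reached after $l-1$ steps, and the values at its two children, are of order $r=q+2(l-1)g$. Apply Lemma~\ref{lem:laminate} on $U_k$ with this $r$, for $l=1,\dots,N$. Use the fine scale $r+3g$ when $l<N$, and $n'$ when $l=N$. This gives
\[
\|\dist(m_{q+g},K_0)\|_{U_k}\le C\|\dist(m_{n'},K_N)\|_{U_k}+C2^{-g/d}.
\]
On $U_{k+1}$ we have $K_N=K$. The rest of $U_k$ consists of cubes of order $q+2Ng$. On each of them, $\theta_\omega$ equals a constant $j$ and $K_N$ is the ray of $\ba(j)$. By \eqref{eq:tail}, $|m_{n'}-\ba(j)|\le C\beta_{q+2Ng,n'}$ there, and these cubes contribute at most $C2^{-g/d}$.
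\end{proof}

Call Markov solutions $P$ for $\theta$ and $P'$ for $\theta'$ \emph{compatible} if they agree in every open set on which $\theta=\theta'$. We write $m_n'$ for the effective coefficients of $P'$.

\begin{prop}[Forcing the sign from any level]\label{prop:force}
If $g_*$ is sufficiently large, the following holds for every $k\ge0$. Fix the symbols $\omega_l$, $l\ne k$, and let $P'$ be a Markov solution for $\theta'=\theta_{\omega,k+1}$.
\begin{enumerate}
\item[\rm(i)] For each $\sigma=\pm1$ there is a symbol $\omega_k$ such that $\sigma J(P_0)\ge2$ for every Markov solution $P$ for $\theta_\omega$ that is compatible with $P'$.
\item[\rm(ii)] Suppose that $\omega\in\Omega_0$, that $P'$ is invariant under translations in $2^{-p_{k+1}}\Z^d$, and that $m'_{n_{k,1}}(0)\in H^{s_k}$. Then the same conclusion holds for this $\omega$, with $\sigma=s_k\pi_0\pi_1\cdots\pi_k$.
\end{enumerate}
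\end{prop}

\begin{proof}
Define sign fields by $\sigma_0=\sigma$ and $\sigma_{l+1}=\sigma_l\pi_l$ for $l<k$. They do not depend on $\omega_k$ once $\sigma$ is given, and $\sigma_{l+1}$ is of order $q_l$. For $l\le k$ put
\[
\mathcal E_l=\|\dist(m_{q_l+g_l},D^{\sigma_l})\|_{U_l},\qquad\kappa=\min\{\alpha,1/d\}.
\]

\emph{Step 1: the levels below $k$.}
By \eqref{eq:gates}, $\gamma_l(D^{\sigma_{l+1}})\subset D^{\sigma_l}$. Lemma~\ref{lem:level} with $n'=q_{l+1}+g_{l+1}$, which is allowed by \eqref{eq:positions}, gives
\begin{equation}\label{eq:recursion}
\mathcal E_l\le C_1\mathcal E_{l+1}+C_12^{-g_l/d},\qquad l<k .
\end{equation}

\emph{Step 2: the choice of level $k$.}
In case (i), apply Lemma~\ref{lem:scale} to $P'$ and choose $j_k$ such that, with $n=n_{k,j_k}$ and $n'=n_{k,j_k+1}$,
\[
\|m'_n-m'_{n'}\|_Q\le2^{-g_k}.
\]
On each cube in $Q$ of order $q_k=n+g_k$, choose $s_k$ so that the value of $m_n'$ at the centre belongs to $H^{s_k}$. Put $\pi_k=s_k\sigma_k$, and extend both fields periodically. This defines $\omega_k$ without reference to $P$. By \eqref{eq:holder}, $m_n'$ oscillates by at most $C2^{-\alpha g_k}$ on each of these cubes. Hence
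\begin{equation}\label{eq:input}
\|\dist(m'_{n'},H^{s_k})\|_Q\le C2^{-\kappa g_k},\qquad\pi_ks_k=\sigma_k .
\end{equation}

In case (ii), put $n'=n_{k,1}$. The function $m'_{n'}$ has period $2^{-p_{k+1}}$ in each variable, and $p_{k+1}\ge n'+g_k$ because $M_k\ge2$. By \eqref{eq:holder}, it differs from $m'_{n'}(0)$ by at most $C2^{-\alpha g_k}$. So \eqref{eq:input} holds again.

\emph{Step 3: locality.}
The set $U_{k+1}$ is a union of cubes of order $n'-g_k$ on which $\theta_\omega=\theta'$. The families $P$ and $P'$ agree in the interior of each such cube. Splitting the integrals that define $m_{n'}$ and $m'_{n'}$ at the exit time, and using \eqref{eq:tail}, we get
\[
\|m_{n'}-m'_{n'}\|_{U_{k+1}}\le C\|\beta_{n'-g_k,n'}\|_Q\le C2^{-g_k/d}.
\]
By \eqref{eq:gates} and \eqref{eq:input}, $\gamma_k(H^{s_k})\subset D^{\sigma_k}$. Lemma~\ref{lem:level} with $K=H^{s_k}$ now yields $\mathcal E_k\le C2^{-\kappa g_k}$. Together with \eqref{eq:recursion}, this gives
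\[
\mathcal E_0+4^{-q_0-g_0}\le C\sum_{l\ge0}C_1^l\,2^{-\kappa(l+1)g_*}.
\]
The constants do not depend on $k$ or $g_*$. Fix $g_*$ so large that the right-hand side is at most $\eta_*$, and apply Lemma~\ref{lem:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schemes}: Category and Parity}

We first note that locality passes to limits. Suppose that $S^{\nu,\theta}\to P$ and $S^{\nu,\theta'}\to P'$ along a common subsequence, as in (S1), and that $\theta=\theta'$ on an open set $U\ni x$. By (S2), $P_x$ and $P'_x$ give the same integral to each bounded continuous functional of $X|_{[0,t]}$ that vanishes unless the path stays in some fixed $U'\Subset U$. These functionals determine the restrictions of the laws to $\mathcal F_t$ on $\{t<\tau_U\}$. Hence $P$ and $P'$ are compatible.

\begin{proof}[Proof of {\rm(i)}]
Fix $\sigma=\pm1$. Since $J$ is continuous and the rules are measurable, the set
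\[
B=\{\omega:\limsup_{\nu\to\infty}\sigma J_\nu(\omega)<2\}
\]
is Borel. Call a set obtained by fixing all symbols except $\omega_k$ a \emph{$k$-line}. Then $B$ contains no $k$-line. Indeed, $\theta'=\theta_{\omega,k+1}$ is the same at all points of the line. Choose a subsequence along which $S^{\nu,\theta'}\to P'$, and choose $\omega_k$ by Proposition~\ref{prop:force}(i). Along a further subsequence, $S^{\nu,\theta_\omega}$ converges to a Markov solution compatible with $P'$. Therefore $\omega\notin B$.

Suppose that $B$ is not meager. Being Borel, it is comeager in some cylinder obtained by fixing $\omega_0,\dots,\omega_{k-1}$. The finitely many permutations of the symbols of level $k$ act on this cylinder by homeomorphisms. The images of $B$ under all of them have a common point in the cylinder, by Baire's theorem. The $k$-line through that point lies in $B$, a contradiction. Thus $B$ is meager for both signs.
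\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
For $l\ge0$, put $\lambda=4^{n_{l,1}}$ and
\[
\Psi_l(P)=\E^P\int_0^\infty e^{-\lambda t}\psi(X_t)\md t,\qquad P\in\cM_0,\quad\psi(x)=x_1^2-x_2^2 .
\]
By uniform moment bounds, $\Psi_l$ is continuous on the compact set $\cM_0$. Extend it continuously to all laws by Tietze's theorem. For a Markov solution $P'$, It\^o's formula gives
\[
\Psi_l(P'_0)=2\lambda^{-2}\big((m'_{n_{l,1}})_1-(m'_{n_{l,1}})_2\big)(0).
\]
With the convention $\operatorname{sgn}0=1$, define on $\Omega_0$
\[
E_l^\nu=\big\{s_l=\operatorname{sgn}\Psi_l(S_0^{\nu,\theta_{\omega,l+1}})\big\},\qquad
\sigma_l^*=s_l\pi_0\cdots\pi_l .
\]

For fixed $l$, no $\omega\in\Omega_0$ belongs to $E_l^\nu\cap\{\sigma_l^*J_\nu<1\}$ for infinitely many $\nu$. Otherwise, a subsequence of those indices gives compatible limits $P$ and $P'$ with $\sigma_l^*J(P_0)\le1$ and $s_l\Psi_l(P'_0)\ge0$. By (S3), $P'$ has the periodicity required in Proposition~\ref{prop:force}(ii), which gives a contradiction. Consequently
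\begin{equation}\label{eq:forced}
\mu\big(E_l^\nu\cap\{\sigma_l^*J_\nu<1\}\big)\longrightarrow0 .
\end{equation}

Let $E$ depend only on $\omega_0,\dots,\omega_{k-1}$, and fix $m>k$. For $k\le l\le m$, put $\tilde E_l^\nu=E_l^\nu\setminus\bigcup_{l<i\le m}E_i^\nu$. Given the symbols above level $l$, the event $E_l^\nu$ has probability $1/2$. The disjoint events $\tilde E_l^\nu$ therefore have total probability $1-2^{-(m-k+1)}$, and they are independent of $E$. The sign $\pi_l$ is independent of the triple $(\one_E,\one_{\tilde E_l^\nu},\sigma_l^*\pi_l)$. Thus, for $\sigma=\pm1$,
\[
\mu\big(E\cap\tilde E_l^\nu\cap\{\sigma_l^*=\sigma\}\big)=\tfrac12\mu(E)\mu(\tilde E_l^\nu).
\]
Sum over $l$, use \eqref{eq:forced}, and let $m\to\infty$. We obtain
\[
\liminf_{\nu\to\infty}\mu(E\cap\{\sigma J_\nu\ge1\})\ge\tfrac12\mu(E).
\]
The events for the two signs are disjoint, so \eqref{eq:coin} follows. It extends to all Borel sets by approximation in $\mu$-measure.

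Finally, apply \eqref{eq:coin} to $E=\{\sigma J_\nu<1\text{ for all }\nu\ge\nu_0\}$. This gives $\mu(E)=0$ for each $\nu_0$ and $\sigma$, and hence \eqref{eq:oscillate} almost surely.
\end{proof}

\section{Mollification, Discretization, and Convergence}\label{sec:moll}

We consider three standard ways to implement a feedback law.

\paragraph{Mollification.}
Fix $\zeta\in C_c^\infty(\R^d)$ with $\zeta\ge0$ and $\int\zeta=1$, and a sequence $\eps_\nu\to0$. Put $\zeta_\eps=\eps^{-d}\zeta(\cdot/\eps)$ and $a_\eps^\theta=\zeta_\eps*a^\theta$. Let $S^{\nu,\theta}$ be the diffusion with matrix $a^\theta_{\eps_\nu}$.

\paragraph{Euler scheme.}
For a time step $h=h_\nu\to0$, let $S_x^{\nu,\theta}$ be the law of
\[
X_t=x+\int_0^t\sqrt{2a^\theta(X_{h\lfloor s/h\rfloor})}\md W_s .
\]
This is the exact state process of a controller who samples the state at the times $kh$ and holds the action in between.

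\paragraph{Lattice scheme.}
Put $\delta=2^{-\nu}$ and $h=\delta^2/(2(d+\Lambda))$. Start at $\delta\lfloor x/\delta\rfloor$. In each time step $h$, move from $y$ to each of $y\pm\delta e_i$ with probability $a^\theta_{ii}(y)/(2(d+\Lambda))$. Let $S_x^{\nu,\theta}$ be the law of the linear interpolation.

\subsection{Main results}

\begin{prop}\label{prop:examples}
Each of these three procedures is a homogeneous local scheme.
\end{prop}

Both parts of Theorem~\ref{thm:schemes} therefore apply to all three. To compare with \cite{DW}, regard $a^{\theta_\omega}$ as the diffusion coefficient of a control problem with a single action. Its mollified value function $V^\omega_\eps$ is the bounded classical solution of
\[
\partial_sV+\operatorname{tr}(a_\eps^{\theta_\omega}D^2V)+f=0,\qquad V(T,\cdot)=0,
\]
and $V^\omega_{\eps_\nu}(0,0)=J_\nu(\omega)$. Mollifying $f$ as well would change $V_\eps^\omega$ only by $O(\eps)$.

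\begin{cor}[Divergence of mollified values]\label{cor:value}
Let $d\ge3$ and $\Lambda\ge\Lambda_0$, and take the data of Theorem~\ref{thm:schemes}. For every kernel $\zeta$ as above and every sequence $\eps_\nu\to0$, for $\mu$-almost every $\omega$,
\[
\liminf_{\nu\to\infty}V^\omega_{\eps_\nu}(0,0)\le-1,\qquad
\limsup_{\nu\to\infty}V^\omega_{\eps_\nu}(0,0)\ge1 .
\]
\end{cor}

\begin{rem}[Additive noise]
Divergence cannot occur in the setting of \cite{DW}, whatever the action set. Choose a countable set $A_0$ of actions whose pairs of drift and running cost are $L^p$-dense among those of all actions. Evaluation of a mollified function at a point is continuous on $L^p$. The mollified Hamiltonians, and hence the mollified values, are thus the same for $A_0$ as for the full action set. By the theorem of \cite{DW} on countable action sets, they converge to the value of the problem restricted to $A_0$.
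\end{rem}

The dimension and the number of matrices in Theorem~\ref{thm:selection} cannot be reduced.

\begin{prop}\label{prop:two}
Replace \eqref{eq:actions} by any finite family of constant positive definite matrices. Suppose that $d\le2$ or that there are at most two matrices. Then every $\theta\in\Theta$ has exactly one Markov solution. The resulting selection is measurable and local, and every local scheme converges to it.
\end{prop}

\subsection{Proof of Proposition~\ref{prop:examples}}

Properties (S2) and (S3) follow directly from the definitions. Measurability follows from Fubini's theorem and, for mollification, from the continuous dependence of the law on a smooth coefficient. It remains to verify (S1).

\emph{Step 1: limits are weak solutions.}
For bounded starting points the laws are tight. If $x_\nu\to x$, every limit point of $S^{\nu,\theta}_{x_\nu}$ belongs to $\cM_x$. Suppose that $\theta=j$ on an open ball $B$, and let $\varphi\in C_c^\infty(B)$. It\^o's or Taylor's formula shows that
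\[
\varphi(X_t)-\int_0^t\operatorname{tr}\big(a(j)D^2\varphi(X_s)\big)\md s
\]
is a martingale under the limit. Hence $\mathrm d\langle X\rangle_t=2a(j)\md t$ while $X_t\in B$. Countably many such balls cover a set of full measure. By Lemma~\ref{lem:krylov}(i), the limit spends no time in the complement, so it solves \eqref{eq:state}.

\emph{Step 2: equicontinuity.}
Fix $\lambda>0$. For mollification, let $R^\nu_\lambda$ be the resolvent. For the other two schemes, let
\[
R_\lambda^\nu v(x)=h\sum_{k\ge0}e^{-\lambda kh}\,\E_x^\nu v(X_{kh}).
\]
We claim that, for Borel $v$ with $|v|\le1$,
\begin{equation}\label{eq:equi}
|R^\nu_\lambda v(x)-R_\lambda^\nu v(y)|\le C_\lambda|x-y|^\alpha+o(1),
\end{equation}
uniformly in $x,y,v$ as $\nu\to\infty$. For mollification this is \eqref{eq:holder}. For the lattice scheme, $w=R_\lambda^\nu v$ is bounded and solves a uniformly elliptic nearest-neighbour difference equation with bounded right-hand side. The claim is then the discrete H\"older estimate of Kuo and Trudinger \cite{KT}.

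For the Euler scheme, $w=R_\lambda^\nu v$ satisfies $|\E^\nu_xw(X_h)-w(x)|\le C_\lambda h$. Let $B_r$ be any ball with $h^{1/4}\le r\le1$, and let $\Gamma\subset B_r$ be Borel with $|\Gamma|\ge|B_r|/2$. By Fubini's theorem, the closed set
\[
\Gamma'=\big\{y:|\Gamma\cap B_{\sqrt h}(y)|\ge2^{-d-2}|B_{\sqrt h}|\big\}\subset B_{2r}
\]
has measure at least $|B_r|/4$. The law of the Euler process belongs to $\cM_x$. So, from $x\in B_r$, it hits $\Gamma'$ before leaving $B_{4r}$ with probability at least $c$. The increments are conditionally Gaussian. Hence, with conditional probability at least $c$, the position at the next grid time is within $\sqrt h$ of the hitting point and the following one lies in $\Gamma$.

Stop the chain when it enters $\Gamma$ or leaves $B_{4r}$. The stopping time has mean at most $Cr^2$. By a fourth-moment bound on the steps, the stopped position lies outside $B_{8r}$ with probability at most $C(r^2/h)(h^2/r^4)\le Cr^2$. Take for $\Gamma$ the larger of the two subsets of $B_r$ on which $w$ is at least, or at most, the midpoint of its range on $B_{8r}$. Optional stopping gives
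\[
\osc_{B_r}w\le(1-c)\osc_{B_{8r}}w+C_\lambda r^2 .
\]
Iteration down to $r=h^{1/4}$ proves \eqref{eq:equi}.

\emph{Step 3: the Markov property.}
For bounded Lipschitz $v_i$ and $\lambda_i>0$, consider the bounded continuous functionals
\[
\Phi(X)=\int_{(0,\infty)^m}\prod_{i=1}^me^{-\lambda_it_i}v_i(X_{t_1+\dots+t_i})\md t_1\cdots\mathrm dt_m .
\]
They separate laws on path space. By the Markov property of the scheme,
\[
\E_x^\nu\Phi=R^\nu_{\lambda_1}\big(v_1R^\nu_{\lambda_2}(v_2\cdots R^\nu_{\lambda_m}v_m)\big)(x)+o(1),
\]
uniformly in $x$. These functions are asymptotically equicontinuous by \eqref{eq:equi}.

Choose a subsequence along which $S_x^{\nu,\theta}$ converges on a countable dense set of points $x$. Tightness and equicontinuity give a family $P$ such that $S_{x_\nu}^{\nu,\theta}\to P_x$ whenever $x_\nu\to x$. In particular, $x\mapsto P_x$ is continuous and the convergence is locally uniform. The Markov identity, taken at grid times in the discrete cases, thus passes to the limit. The family $P$ is Feller with continuous paths, so it is strong Markov. By Step 1 it is a Markov solution.
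\qed

\begin{rem}[Both hypotheses of Theorem~\ref{thm:selection} are needed]\label{rem:drop}
For each $\theta$, the mollified families form a relatively compact sequence for locally uniform convergence in $x$, and all limit points are Markov solutions. Taking limits along one fixed free ultrafilter gives a local selection. On the other hand, the Kuratowski--Ryll-Nardzewski theorem provides a measurable choice from the compact set of limit points. Under the assumptions of Theorem~\ref{thm:selection}, the first selection is not measurable and the second is not local.
\end{rem}

\subsection{Proof of Proposition~\ref{prop:two}}

Lemmas~\ref{lem:krylov} and~\ref{lem:resolvent} and the proof of Proposition~\ref{prop:examples} for mollification hold for any finite family of positive definite matrices. So Markov solutions exist, and it suffices to prove uniqueness. Every local scheme then converges by (S1). The limit of the mollification scheme is measurable, and it is local because locality passes to limits.

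For $d\le2$, weak uniqueness is classical \cite{Kr69,SV}. For two matrices we use a Fourier argument in the spirit of the acute angle inequality of Ladyzhenskaya and Sobolevskii. Fix $\lambda>0$, and start a Markov solution from a probability density $\phi\in L^2(\R^d)$. For $j=1,2$, define the finite measures
\[
w_j(\Gamma)=\E\int_0^\infty e^{-\lambda t}\one_{\Gamma\cap\{\theta=j\}}(X_t)\md t .
\]
It\^o's formula for $e^{\mathrm i\xi\cdot x}$ gives
\begin{equation}\label{eq:fourier}
b_1\hat w_1+b_2\hat w_2=\hat\phi,\qquad b_j(\xi)=\lambda+\xi\cdot a(j)\xi,\qquad c\le b_1/b_2\le C .
\end{equation}
The functions $w_j^\eps=\zeta_\eps*w_j$ are nonnegative and square integrable. By Plancherel's theorem,
\[
0\le\langle w_1^\eps,w_2^\eps\rangle_{L^2}\le-c\|w_1^\eps\|_{L^2}^2+\lambda^{-1}\|w_1^\eps\|_{L^2}\|\phi\|_{L^2}.
\]
Thus $w_1$ has an $L^2$ density, and by symmetry so does $w_2$.

Let $z_j$ be the difference of the densities $w_j$ for two Markov solutions. Then $z_1z_2=0$ almost everywhere, and \eqref{eq:fourier} gives $\hat z_2=-(b_1/b_2)\hat z_1$. Therefore $\int(b_1/b_2)|\hat z_1|^2\md\xi=0$, so $z_1=z_2=0$. Since $\phi$ is arbitrary, the two resolvents of any bounded Borel function agree almost everywhere. By \eqref{eq:holder} they agree everywhere. This holds for all $\lambda>0$, so the two Markov families coincide.
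\qed

\appendix
\section{Proof of Lemma~\ref{lem:resolvent}}\label{app}

By scaling we may take $n=0$; the argument applies to all real $n$. Raise the second inequality of Lemma~\ref{lem:krylov}(i) to the power $d$ and integrate in $x$. This gives the first bound in \eqref{eq:res}. The resolvent identity gives
\[
G_0G_{n'}-G_0=4^{-n'}(G_0G_{n'}-G_{n'}),
\]
which proves the second.

Let $w=G_0v$, and let $R_\lambda$ be the resolvent. For $\lambda>0$ we have $w=R_\lambda(v-(1-\lambda)w)$. By the strong Markov property,
\[
w(x)=\E_x\int_0^\tau e^{-\lambda t}\big(v-(1-\lambda)w\big)(X_t)\md t+\E_x\big[e^{-\lambda\tau}w(X_\tau)\big].
\]
Letting $\lambda\downarrow0$ gives \eqref{eq:dynkin}.

For \eqref{eq:holder}, assume $|v|\le1$ and take any ball $B_r$ with $r\le1$. On at least half of $B_r$, the function $w$ lies on one side of the midpoint of its range on $B_{3r}$. Choose a compact subset $\Gamma$ of that half with $|\Gamma|\ge|B_r|/3$. Starting in $B_r$, stop when $X$ hits $\Gamma$ or leaves $B_{2r}$. The first event has probability at least $c$, and the stopping time has mean at most $Cr^2$. By \eqref{eq:dynkin},
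\[
\osc_{B_r}w\le(1-c)\osc_{B_{3r}}w+Cr^2 .
\]
Iterating this inequality gives \eqref{eq:holder}.
\qed

\end{document}
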